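\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\Id}{{\rm Id}}

\begin{document}

\title{The sharp tolerance and convergence rate of the inexact semi-smooth Newton method for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine all pairs $\rho,\theta\in(0,1)$ for which the inexact semi-smooth Newton method with relative residual tolerance $\theta$ converges globally on every absolute value equation $Ax-|x|=b$ with $\|A^{-1}\|_2\le\rho$. This happens if and only if $\theta\le\theta_*(\rho)$, where $\theta_*$ is an explicit function that depends neither on the dimension nor on the condition number of $A$. Below the threshold we find the exact worst-case linear rate. Above it the method can cycle, even when $A$ is a multiple of an orthogonal matrix.

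\medskip
\noindent{\bf Keywords:} Absolute value equation, inexact semi-smooth Newton method, forcing term, global convergence, worst-case rate.

\medskip
\noindent{\bf Mathematics Subject Classification (2020):} Primary 90C33; Secondary 65H10, 49M15.
\end{abstract}

\section{Introduction}

Given $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation (AVE) asks for a vector $x$ such that
\begin{equation}\label{eq:ave}
F(x):=Ax-|x|-b=0 .
\end{equation}
It is equivalent to the linear complementarity problem, and it is uniquely solvable when $\|A^{-1}\|<1$; see Mangasarian and Meyer \cite{MM} and the survey \cite{Survey}.

Mangasarian \cite{Man} proved that the semi-smooth Newton method solves \eqref{eq:ave} from any starting point if $\|A^{-1}\|<1/4$. Bello Cruz, Ferreira and Prudente \cite{BFP} allowed each linear system to be solved up to a relative residual $\theta$, in the sense of \cite{DES}. Their Theorem~2 gives global $Q$-linear convergence when
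\begin{equation}\label{eq:old}
\|A^{-1}\|<\frac13,\qquad 0\le\theta<\frac{1-3\|A^{-1}\|}{\|A^{-1}\|(\|A\|+3)} .
\end{equation}
This tolerance is smaller than $1/\cond(A)$, and numerical tests led the authors to expect that their condition could be weakened.

For exact steps, Griewank, Bernt, Radons and Streubel \cite{GBRS} obtained the bound $1/3$ in every $p$-norm. They also found cycles, built from the cyclic shift, with $\|A^{-1}\|$ arbitrarily close to $1/2$ from above. Conditions of other types, such as $\|A^{-1}\|_\infty<1/2$ or a bound on the spectral radius of $|A^{-1}|$, are treated in \cite{GBRS,RR,Guo}. For inexact steps, the analysis was extended to matrix splittings in \cite{YCH}, where the tolerance still involves the norms of the matrices. Larger classes of matrices have been reached by changing the algorithm, through Douglas--Rachford splitting \cite{CYH} or a line search \cite{Tang}. For the full-step inexact method under a bound on $\|A^{-1}\|_2$, we know of no published improvement of \eqref{eq:old}.

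Here we replace \eqref{eq:old} by a condition that is both necessary and sufficient. On the class $\|A^{-1}\|_2\le\rho$, a tolerance $\theta>0$ guarantees convergence exactly when $\theta\le\theta_*(\rho)$. The function $\theta_*$ is given in \eqref{eq:closed} and is positive for $\rho<0.4851\ldots$. For instance, $\theta=1/4$ is admissible for every matrix with $\|A^{-1}\|_2\le1/3$, however ill-conditioned. For each admissible pair $(\rho,\theta)$ we also determine the best linear rate that holds on the whole class.

Near the threshold a single step need not reduce the residual, so we estimate whole trajectories. The technique is adapted from control theory. Our weights are multipliers of the type introduced by Zames and Falb \cite{ZF}, with exponential weighting as in \cite{BLR,ZSC}. Sign information on positive parts is used in a related way in \cite{Ebi}, and the idea that a multiplier test can be exact when the dimension is unrestricted appears in \cite{KS}. Like the cycles of \cite{GBRS}, our examples are generated by the cyclic shift. No theorem from these works is needed below.

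Notation and basic estimates are collected in Section~\ref{sec:prel}. Section~\ref{sec:method} states the method, proves its convergence and shows that the result is sharp. Section~\ref{sec:comp} evaluates the threshold, and Section~\ref{sec:final} lists some remaining questions.

\subsection{Preliminaries}\label{sec:prel}

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $0<\rho<1$ and $\sigma:=1/\rho$. If $\|A^{-1}\|\le\rho$, then $\|Av\|\ge\sigma\|v\|$ for all $v\in\C^n$. We write $x^\pm:=\max\{\pm x,0\}$ componentwise, and $D(x):=\diag(\sgn(x))$ with $\sgn(0)=0$. Thus $D(x)x=|x|$.

\begin{proposition}[{\cite[Proposition 4]{MM}}]
If $\|A^{-1}\|<1$, then \eqref{eq:ave} has exactly one solution $x_*$ for each $b$.
\end{proposition}

\begin{lemma}\label{le:basic}
Let $\|A^{-1}\|\le\rho$ and $K:=(1+\rho)/(1-\rho)$. For every $x\in\R^n$, the matrix $A-D(x)$ is invertible and
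\[
\|x-x_*\|\le\frac{\rho}{1-\rho}\|F(x)\|,\qquad \|[A-D(x_*)]x-b\|\le K\|F(x)\| .
\]
\end{lemma}

\begin{proof}
Invertibility follows from $\|[A-D(x)]v\|\ge(\sigma-1)\|v\|$. Put $e=x-x_*$, so that $\|e\|\le\rho\|Ae\|$. From $F(x)=Ae-(|x|-|x_*|)$ we get $\|F(x)\|\ge(1-\rho)\|Ae\|$. The vector $[A-D(x_*)]x-b=[A-D(x_*)]e$ has norm at most $(1+\rho)\|Ae\|$. Both estimates follow.
\end{proof}

For a function $h$ of $z=\mathrm e^{\mathrm i\omega}$, we denote by $\int h$ its mean over the unit circle. Given $0<\gamma\le1$, put
\[
\lambda:=\frac1\gamma,\qquad \ell:=\sqrt{1+\lambda^2},\qquad d(z):=1-\lambda\bar z,\qquad \xi(z):=\frac{z+\bar z}{\gamma+\lambda}\in[-1,1].
\]
Then $|d|^2=\ell^2(1-\xi)$. The function $d$ vanishes only when $\gamma=z=1$, and we ignore this point in pointwise formulas.

For finitely supported real sequences $v,w$ indexed by $\Z$, with scalar or vector values, let
\[
\hat v(z):=\sum_k\gamma^{-k}v_kz^k,\qquad (v,w)_\gamma:=\sum_k\gamma^{-2k}v_k^Tw_k=\int\hat v^T\,\overline{\hat w},\qquad \|v\|_\gamma^2:=(v,v)_\gamma .
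\]
The inverse transform is $[h]_k:=\gamma^k\int hz^{-k}$, and we use this notation for every square integrable $h$. We have
\begin{equation}\label{eq:ops}
[\bar d\,h]_k=[h]_k-[h]_{k-1},\qquad [\xi h]=\Xi[h],\quad\text{where}\quad(\Xi v)_k:=\frac{\gamma v_{k-1}+\lambda v_{k+1}}{\gamma+\lambda}.
\end{equation}
The operator $\Xi$ has nonnegative entries and fixes the constant sequences. In particular it does not increase the supremum norm.

\section{The Inexact Semi-smooth Newton Method}\label{sec:method}

We study the iteration of \cite{BFP}, with no restriction on how the approximate solution of each linear system is chosen.

\begin{definition}
Let $\theta\ge0$. A \emph{$\theta$-sequence} for \eqref{eq:ave} is a sequence $\{x_k\}_{k\ge0}$ in $\R^n$ such that
\begin{equation}\label{eq:inexact}
\|[A-D(x_k)]x_{k+1}-b\|\le\theta\|F(x_k)\|,\qquad k=0,1,\ldots .
\end{equation}
A step is \emph{exact} if the left-hand side is zero.
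\end{definition}

When $\|A^{-1}\|<1$, an exact step can be taken from any point, by Lemma~\ref{le:basic}. The behavior of $\theta$-sequences is governed by the following scalar function.

\begin{definition}\label{def:Theta}
For $0<\gamma\le1$ and $\tau\ge0$, let
\[
u:=1-\tau d,\qquad H:=|u|+\sigma\tau|d|,\qquad N(\tau):=\int H^2,\qquad \Psi(\tau):=\frac{N(\tau)}{1+(\sigma^2-1)\tau}.
\]
We define
\[
\psi:=\min_{\tau\ge0}\Psi(\tau),\qquad \Theta(\rho,\gamma):=\gamma\sqrt{1-\psi},\qquad \theta_*(\rho):=\Theta(\rho,1).
\]
\end{definition}

The function $\Psi$ is continuous and positive, $\Psi(0)=1$, and $\Psi(\tau)\to\infty$ as $\tau\to\infty$. Hence $0<\psi\le1$. Since $\int d=1$ and $\int|d|^2=\ell^2$,
\begin{equation}\label{eq:N}
N(\tau)=1-2\tau+(1+\sigma^2)\ell^2\tau^2+2\sigma\tau J(\tau),\qquad J(\tau):=\int|d||u| .
\end{equation}
We shall see that $\Theta(\rho,\gamma)$, when positive, is the largest tolerance that guarantees the rate $\gamma$.

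\subsection{Convergence Analysis}

We begin by locating the minimizer of $\Psi$.

\begin{lemma}\label{le:tau}
The function $\Psi$ is convex, and $\Psi'(0)=2\sigma\int|d|-\sigma^2-1$. Moreover:
\begin{enumerate}
\item[(i)] If $\Psi'(0)\le0$, then $\sigma>2$ and $\Psi'(\tau)=0$ for some $\tau\in[0,1/(4\ell^2)]$.
\item[(ii)] $\Theta(\rho,\gamma)>0$ if and only if $\Psi'(0)<0$. In particular, $\theta_*(\rho)>0$ if and only if
\[
\rho<\rho_0:=\frac{4-\sqrt{16-\pi^2}}{\pi}=0.4851\ldots .
\]
\item[(iii)] The function $\Theta(\rho,\cdot)$ is continuous and nondecreasing, is strictly increasing where it is positive, and tends to $0$ as $\gamma\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $z$, $H$ is a nonnegative convex function of $\tau$. The map $(s,t)\mapsto s^2/t$ is convex for $t>0$ and nondecreasing in $s\ge0$. Hence $\Psi$ is convex. For $0\le\tau\le1/(4\ell^2)$ we have $|u|\ge1-\tau(1+\lambda)\ge3/4$, so $J$ is continuously differentiable there, with $|J'|\le\int|d|^2=\ell^2$. The value of $\Psi'(0)$ follows from \eqref{eq:N}.

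(i) The mean of $\sqrt{1-t\cos\omega}$ is an even concave function of $t\in[-1,1]$. It is therefore at least its value $2\sqrt2/\pi$ at $t=1$, and so
\begin{equation}\label{eq:meand}
\int|d|\ge0.9\,\ell .
\end{equation}
If $\Psi'(0)\le0$, then $\sigma+1/\sigma\ge1.8\sqrt2>5/2$, whence $\sigma>2$. It remains to show that $\Psi'(1/(4\ell^2))>0$.

The derivative $\Psi'$ has the sign of $\Delta:=N'-(\sigma^2-1)(N-\tau N')$. From \eqref{eq:N}, $J'\ge-\ell^2$ and $J\ge0.9\ell-\tau\ell^2$ we obtain
\[
N'\ge-2+1.8\,\sigma\ell+2\tau\ell^2(\sigma-1)^2,\qquad N-\tau N'\le1-\tau^2\ell^2(\sigma-1)^2 .
\]
Take $\tau=1/(4\ell^2)$ and write $\sigma=1+\ell t$ with $t>0$. Then
\[
\frac\Delta\ell\ge-\frac2\ell+\Big(1.8-2t+\frac{t^3}8\Big)+\ell\,t\Big(1.8-\frac t2+\frac{t^3}{16}\Big).
\]
The last bracket is positive, as one sees by treating $t\le3$ and $t\ge3$ separately. Using $\ell\ge1.4$ and $2/\ell\le1.42$, we find
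\[
\Delta/\ell\ge(0.38+0.0875\,t^4)+(0.52\,t+0.125\,t^3)-0.7\,t^2\ge(0.36+0.5-0.7)\,t^2>0,
\]
by the inequality of arithmetic and geometric means.

(ii) The first claim follows from convexity and $\Psi(0)=1$. For $\gamma=1$ we have $\int|d|=4/\pi$, so the condition reads $\rho+1/\rho>8/\pi$.

(iii) By (i) and convexity, the minimum of $\Psi$ is always attained in $[0,1/8]$. Hence $\psi$ is continuous in $\gamma$. Next, $N(\tau)$ is the mean of the convex function $w\mapsto(|1-\tau+\tau w|+\sigma\tau|1-w|)^2$ over the points $w=\lambda\bar z$. This mean is an even convex function of $\lambda\in\R$, so it is nondecreasing for $\lambda\ge0$. Thus $\sqrt{1-\psi}$ is nondecreasing in $\gamma$, and the claims follow.
\end{proof}

For $0<\theta\le\theta_*(\rho)$ we may therefore define $\gamma_*(\rho,\theta)$ as the unique solution $\gamma\in(0,1]$ of
\begin{equation}\label{eq:gammastar}
\Theta(\rho,\gamma)=\theta .
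\end{equation}
We have $\gamma_*(\rho,\theta)<1$ exactly when $\theta<\theta_*(\rho)$.

In the rest of this section, whenever $\Psi'(0)\le0$, the letter $\tau$ denotes the stationary point given by Lemma~\ref{le:tau}(i), and $u$, $H$, $N$, $J$ are evaluated there. Then $\tau\le1/8$, and $\tau>0$ if $\Theta(\rho,\gamma)>0$. Also,
\begin{equation}\label{eq:stat}
N=\psi\,[1+(\sigma^2-1)\tau],\qquad N'=(\sigma^2-1)\psi .
\end{equation}
Put $c:=2/\psi\ge2$, $U:=\sqrt{(1-\tau)^2+\tau^2\lambda^2}\ge1-\tau$ and $M:=\ell/U$. Then
\begin{equation}\label{eq:kappa}
|u|^2=U^2(1+\kappa\xi),\qquad \kappa:=\frac{\tau(1-\tau)\ell^2}{U^2}\le\frac{\tau\ell^2}{1-\tau}\le\frac27 .
\end{equation}
The next lemma gives the sign properties of the weights that we shall use.

\begin{lemma}\label{le:mult}
Assume that $\Psi'(0)\le0$, and let $m_s:=|d|/(|u|+s|d|)$ for $s\ge0$.
\begin{enumerate}
\item[(i)] $m_s=\sum_{j\ge1}a_j(s)(1-\xi^j)$, where $a_j(s)\ge0$ and $\sum_ja_j(s)=M/(1+sM)$.
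\item[(ii)] If $\tau>0$, then $\sigma^2a_j(\sigma\tau)\ge(c-1)\,a_j(\rho\tau)$ for all $j\ge1$.
\item[(iii)] If $\tau>0$, then $h_l:=-\int H^2z^l$ is positive for every integer $l$ with $|l|\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We regard $m_s$ as a function of the variable $\xi\in[-1,1]$.

(i) We have $m_0=M\varphi$, where $\varphi(\xi)=\sqrt{(1-\xi)/(1+\kappa\xi)}=\sum_{j\ge0}\varphi_j\xi^j$. The differential equation $(1-\xi)(1+\kappa\xi)\varphi'=-\frac{1+\kappa}2\varphi$ gives $\varphi_1=-(1+\kappa)/2$ and
\[
(j+1)\varphi_{j+1}=\Big[(1-\kappa)j-\frac{1+\kappa}2\Big]\varphi_j+\kappa(j-1)\varphi_{j-1},\qquad j\ge1 .
\]
The bracket is positive because $\kappa<1/3$. By induction, $\varphi_j\le0$ for all $j\ge1$. Letting $\xi\uparrow1$ gives $\sum_{j\ge1}|\varphi_j|=1$. This proves (i) for $s=0$.

Suppose that (i) holds for some $s'\ge0$. Write $m_{s'}=M'-W$, where $M'=M/(1+s'M)$ and $W=\sum_ja_j(s')\xi^j$. For $s=s'+t$ with $t>0$,
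\[
m_s=\frac{m_{s'}}{1+tm_{s'}}=\frac{M'}{1+tM'}-\sum_{i\ge1}\frac{t^{i-1}W^i}{(1+tM')^{i+1}} .
\]
This is an absolutely convergent power series in $\xi$ that vanishes at $\xi=1$. Its constant term is $M/(1+sM)$ and its other coefficients are nonpositive. Taking $s'=0$ proves (i). Keeping only the term $i=1$, we also get
\begin{equation}\label{eq:compare}
a_j(s)\ge\frac{a_j(s')}{(1+sM)^2},\qquad 0\le s'<s .
\end{equation}

(ii) By \eqref{eq:meand} and \eqref{eq:kappa}, $J\ge0.9\sqrt{5/7}\,U\ell\ge U\ell/2$. Hence
\[
N=U^2+(\sigma\tau\ell)^2+2\sigma\tau J\ge\tfrac34(U+\sigma\tau\ell)^2=\tfrac34U^2(1+\sigma\tau M)^2 .
\]
With \eqref{eq:stat}, $\tau\le1/8$ and $\sigma>2$, this yields
\[
c\,(1+\sigma\tau M)^2\le\frac83\cdot\frac{1-\tau+\sigma^2\tau}{(1-\tau)^2}\le\frac{64}{21}+\frac{64}{147}\sigma^2\le1+\sigma^2 .
\]
Thus $(c-1)(1+\sigma\tau M)^2\le\sigma^2$, and (ii) follows from \eqref{eq:compare}.

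(iii) We have
\[
H^2=|u|^2+\sigma^2\tau^2|d|^2+2\sigma\tau U\ell\sqrt{1-[(1-\kappa)\xi+\kappa\xi^2]} .
\]
The first two terms are trigonometric polynomials of degree one. By the binomial series, the square root is an absolutely convergent power series in $\xi$ in which every nonconstant coefficient is negative. Finally, $\int\xi^jz^l\ge0$ for all $j$, with strict inequality for $j=|l|$.
\end{proof}

We now come to the main estimate. It holds for arbitrary sequences, whether or not they are generated by the method.

\begin{lemma}\label{le:key}
Let $\|A^{-1}\|\le\rho$ and $\Theta(\rho,\gamma)>0$. Let $\{x_k\}_{k\in\Z}$ be a sequence in $\R^n$ with $x_k=x_*$ for all but finitely many $k$. Put
\[
F_k:=F(x_k),\qquad r_k:=[A-D(x_{k-1})]x_k-b,\qquad g_k^\pm:=\tfrac12[\Id\mp D(x_{k-1})]x_k^\pm .
\]
Then
\begin{equation}\label{eq:key}
\|r\|_\gamma^2\ge(1-\psi)\|F\|_\gamma^2+\mathcal R(g^+)+\mathcal R(g^-),\qquad
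\mathcal R(g):=\sum_{|i-j|\ge2}h_{i-j}\,\gamma^{-i-j}g_i^Tg_j ,
\end{equation}
and every term of $\mathcal R(g^\pm)$ is nonnegative.
\end{lemma}

\begin{proof}
The sequences $F$, $r$, $g^\pm$ are finitely supported, and $0\le g_k^\pm\le x_k^\pm$. The last claim thus follows from Lemma~\ref{le:mult}(iii). With $f:=g^++g^-$ we have
\begin{equation}\label{eq:rF}
r_k-F_k=|x_k|-D(x_{k-1})x_k=2f_k,\qquad \|f\|_\gamma^2=\|g^+\|_\gamma^2+\|g^-\|_\gamma^2 .
\end{equation}

\emph{Step 1: elimination of $A$.} Put $m:=m_{\sigma\tau}$, $\tilde m:=m_{\rho\tau}$ and $\beta:=(\sigma-\rho)\tau>0$, so that $1/m=1/\tilde m+\beta$. Let $P$, $Q$, $G^\pm$ be the transforms of $\{x_k^+-x_*^+\}$, $\{x_k^--x_*^-\}$, $g^\pm$, respectively. The identity $A(x_k-x_*)=|x_k|-|x_*|+F_k$ becomes $A(P-Q)=P+Q+\hat F$. By the Cauchy--Schwarz inequality,
\[
\sigma^2m\|P-Q\|^2\le m\|P+Q+\hat F\|^2\le\tilde m\|P+Q-c\hat f\|^2+\beta^{-1}\|\hat F+c\hat f\|^2
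\]
at each point of the circle. Integrating, we get
\begin{equation}\label{eq:step1}
\|F+cf\|_\gamma^2\ge\beta\int\Big(\sigma^2m\|P-Q\|^2-\tilde m\|P+Q-c\hat f\|^2\Big).
\end{equation}
The integral is a sum over the $n$ coordinates. In Steps 2 and 3 we fix one coordinate and treat all sequences as scalar. Its contribution is $E(P,G^+)+E(Q,G^-)+2X$, where
\begin{align*}
E(P,G)&:=\int\big(\sigma^2m|P|^2-\tilde m|P-cG|^2\big),\\
X&:=-\re\int\Big(\sigma^2m\,P\overline Q+\tilde m\,(P-cG^+)\overline{(Q-cG^-)}\Big).
\end{align*}

\emph{Step 2: $X\ge0$.} The expression $X$ is symmetric in the pairs $(P,G^+)$ and $(Q,G^-)$, and one of the numbers $x_*^\pm$ is zero. We may assume that $x_*^-=0$, so that the sequence $x^-$ is finitely supported. Put $p:=x^+-cg^+$ and $q:=x^--cg^-$. The operator $\Id-\Xi^j$ annihilates constants, and $x_k^+x_k^-=p_kq_k=0$ for all $k$. Hence, by \eqref{eq:ops},
\[
-\int(1-\xi^j)P\overline Q=(\Xi^jx^+,x^-)_\gamma,\qquad
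-\int(1-\xi^j)(P-cG^+)\overline{(Q-cG^-)}=(\Xi^jp,q)_\gamma ,
\]
where the pairings on the right are finite sums.

The numbers $p_i$ and $q_k$ are obtained from $x_i^+$ and $x_k^-$ by multiplying by factors in $[1-c,1]$. Thus $p_iq_k\ge-(c-1)x_i^+x_k^-$ for all $i$ and $k$. Since $\Xi^j$ has nonnegative entries, Lemma~\ref{le:mult}(i) and (ii) give
\[
X\ge\sum_{j\ge1}\big[\sigma^2a_j(\sigma\tau)-(c-1)a_j(\rho\tau)\big]\,(\Xi^jx^+,x^-)_\gamma\ge0 .
\]

\emph{Step 3: a lower bound for $E$.} We claim that, at each point of the circle and for all $Y,Z\in\C$,
\begin{equation}\label{eq:point}
\sigma^2m|Y|^2-\tilde m|Y-Z|^2\ge2\sigma\re\big(Y\overline{dZ}\big)-\beta^{-1}(H^2-1)|Z|^2 .
\end{equation}
Let $t:=\tau|d|$ and $\tilde H:=|u|+\rho t$. Then $H=|u|+\sigma t$, $m=|d|/H$ and $\tilde m=|d|/\tilde H$. The difference of the two sides of \eqref{eq:point} is the Hermitian form
\[
\nu|Y|^2-2\re\big(Y\overline{(\sigma d-\tilde m)Z}\big)+\Big(\frac{H^2-1}\beta-\tilde m\Big)|Z|^2,\qquad
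\nu:=\sigma^2m-\tilde m=\frac{(\sigma^2-1)|d||u|}{H\tilde H}>0 .
\]
It suffices to show that its determinant vanishes, that is,
\[
\nu\,(H^2-1)/\beta=\sigma^2|d|^2-2\sigma\tilde m\re d+\sigma^2m\tilde m .
\]
Multiply both sides by $\tau H\tilde H/(\sigma|d|)$. The left-hand side becomes $|u|(H^2-1)$. Since $2\tau\re d=1+t^2-|u|^2$, the right-hand side becomes
\[
\sigma t(H\tilde H+1)-H(1+t^2-|u|^2)=(\sigma t-H)+H(\sigma t\tilde H-t^2+|u|^2)=-|u|+|u|H^2 .
\]
This proves \eqref{eq:point}.

If $g_k^+>0$, then $x_{k-1}\le0<x_k$. Consequently $x_k^+-x_{k-1}^+\ge g_k^+$ and $g_{k+1}^+=0$. By \eqref{eq:ops} and the definition of $h_l$, these two facts give
\[
\int P\,\overline{dG^+}\ge\|g^+\|_\gamma^2,\qquad \int H^2|G^+|^2=N\|g^+\|_\gamma^2-\mathcal R(g^+).
\]
Now integrate \eqref{eq:point} with $Y=P$ and $Z=cG^+$. By \eqref{eq:stat} we have $cN=2(1+\sigma\beta)$, and therefore
\[
\beta E(P,G^+)\ge\big[2c\sigma\beta-c^2(N-1)\big]\|g^+\|_\gamma^2+c^2\mathcal R(g^+)=(c^2-2c)\|g^+\|_\gamma^2+c^2\mathcal R(g^+).
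\]
The same argument, with signs reversed, applies to $E(Q,G^-)$.

\emph{Step 4: conclusion.} Summing over the coordinates in \eqref{eq:step1}, we obtain
\[
\|F+cf\|_\gamma^2\ge(c^2-2c)\|f\|_\gamma^2+c^2\big[\mathcal R(g^+)+\mathcal R(g^-)\big].
\]
Expanding the left-hand side and multiplying by $\psi=2/c$ gives
\[
\psi\|F\|_\gamma^2+4(F,f)_\gamma+4\|f\|_\gamma^2\ge2c\big[\mathcal R(g^+)+\mathcal R(g^-)\big].
\]
By \eqref{eq:rF}, the left-hand side equals $\|r\|_\gamma^2-(1-\psi)\|F\|_\gamma^2$. Since $2c\ge1$, \eqref{eq:key} follows.
\end{proof}

We can now prove the first of our two main results.

\begin{theorem}\label{th:conv}
Let $\|A^{-1}\|\le\rho<\rho_0$, $b\in\R^n$ and $0<\theta\le\theta_*(\rho)$. Then every $\theta$-sequence, from any starting point, converges to the unique solution $x_*$ of \eqref{eq:ave}. Moreover, with $\gamma=\gamma_*(\rho,\theta)$,
\begin{equation}\label{eq:rate}
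\frac{1-\rho}{\rho}\|x_k-x_*\|\le\|F(x_k)\|\le\frac{1+\rho}{1-\rho}\,\frac{\gamma^{k+1}}{\theta}\,\|F(x_0)\|,\qquad k=0,1,\ldots .
\end{equation}
In particular, if $\theta<\theta_*(\rho)$, the convergence is $R$-linear, with a rate and a constant that depend only on $\rho$ and $\theta$.
\end{theorem}

\begin{proof}
We extend all sequences by $x_k:=x_*$ for $k<0$. Then $r_k=0$ for $k<0$, and $\|r_0\|\le K\|F_0\|$ by Lemma~\ref{le:basic}. The same lemma gives the first inequality in \eqref{eq:rate}.

\emph{Step 1: exact steps reach $x_*$.} Consider first a $0$-sequence. Fix $L\ge0$ and replace $x_k$ by $x_*$ for $k>L$. The only residuals that can be nonzero are $r_0$ and $r_{L+1}=|x_*|-D(x_L)x_*$. Lemma~\ref{le:key}, applied with the weight $\gamma=1$, gives
\[
\theta_*(\rho)^2\sum_{k=0}^L\|F_k\|^2\le K^2\|F_0\|^2+4\|x_*\|^2 .
\]
Since $L$ is arbitrary, $x_k\to x_*$. For large $k$ we then have $D(x_k)x_*=|x_*|$, so that $[A-D(x_k)]x_*=b$ and $x_{k+1}=x_*$. (This last observation is known; see \cite[Proposition 8]{Guo}.)

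\emph{Step 2: proof of \eqref{eq:rate}.} Let $\{x_k\}$ be a $\theta$-sequence and $\gamma=\gamma_*(\rho,\theta)$, so that $\theta^2=\gamma^2(1-\psi)$. Fix $L\ge0$, keep $x_0,\dots,x_L$, and continue from $x_L$ with exact steps. By Step 1, Lemma~\ref{le:key} applies to the resulting sequence. Its residuals vanish for $k>L$, so \eqref{eq:inexact} gives
\[
\|r\|_\gamma^2\le K^2\|F_0\|^2+(1-\psi)\sum_{k=0}^{L-1}\gamma^{-2k}\|F_k\|^2 .
\]
We insert this in \eqref{eq:key} and cancel the common terms. The result is
\begin{equation}\label{eq:cancel}
\frac{\theta^2}{\gamma^2}\,\gamma^{-2L}\|F_L\|^2+\mathcal R(g^+)+\mathcal R(g^-)\le K^2\|F_0\|^2 .
\end{equation}
This proves \eqref{eq:rate}, and also convergence when $\theta<\theta_*(\rho)$.

\emph{Step 3: the case $\theta=\theta_*(\rho)$.} Here $\gamma=1$ and $\theta<1$. Applying \eqref{eq:rate} to the tails of the sequence, we get
\begin{equation}\label{eq:stable}
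\|F_j\|\le(K/\theta)\|F_k\|,\qquad j\ge k\ge0 .
\end{equation}
It is therefore enough to show that $\liminf_k\|F_k\|=0$.

Let $g^\pm$ and $f$ now refer to the original sequence. Letting $L\to\infty$ in \eqref{eq:cancel} and using $h_l>0$, we see that $(g_i^\pm)^Tg_{i+l}^\pm\to0$ as $i\to\infty$, for each fixed $l\ge2$. For $l=1$ these products are zero.

Fix $\varepsilon>0$ and an integer $T\ge1$. In a window of $(2n+1)T$ consecutive indices that starts late enough, each of the $2n$ coordinate sequences of $g^+$ and $g^-$ exceeds $\varepsilon$ at most once. The window thus contains a block $k+1,\dots,k+T$ on which none of them exceeds $\varepsilon$. On this block $\|f_j\|\le\varepsilon\sqrt n$. By \eqref{eq:inexact} and \eqref{eq:rF}, $\|F_j\|\le\theta\|F_{j-1}\|+2\|f_j\|$. Together with \eqref{eq:stable}, this gives
\[
\|F_{k+T}\|\le\theta^{T-1}K\|F_0\|+\frac{2\varepsilon\sqrt n}{1-\theta}.
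\]
The right-hand side can be made arbitrarily small, which completes the proof.
\end{proof}

In a smaller range the residual decreases at every step. The following elementary estimate will also be used in the comparison with \cite{BFP}.

\begin{proposition}\label{pr:Q}
If $\|A^{-1}\|\le\rho$, then every $\theta$-sequence satisfies
\[
\|F(x_{k+1})\|\le q(\rho,\theta)\,\|F(x_k)\|,\qquad q(\rho,\theta):=\frac{(1+\rho)\theta+2\rho}{1-\rho}.
\]
Hence $\|F(x_k)\|\to0$ $Q$-linearly if $\theta<(1-3\rho)/(1+\rho)$.
\end{proposition}

\begin{proof}
Let $s=x_{k+1}-x_k$ and $r=[A-D(x_k)]x_{k+1}-b$. From $[A-D(x_k)]s=r-F(x_k)$ we get $(\sigma-1)\|s\|\le(1+\theta)\|F(x_k)\|$. Also, $F(x_{k+1})=r-(|x_{k+1}|-|x_k|)+D(x_k)s$, so $\|F(x_{k+1})\|\le\theta\|F(x_k)\|+2\|s\|$. The two estimates give the claim.
\end{proof}

\begin{example}\label{ex:Q}
Let $n=1$, $A=\sigma$ and $b=-1$. For any $x_0>0$, the point $x_1=-(1+\theta)/(\sigma-1)$ satisfies \eqref{eq:inexact}, and $|F(x_1)|=q(\rho,\theta)$. Since $F(x_0)\to1$ as $x_0\downarrow0$, the factor $q(\rho,\theta)$ cannot be reduced. In particular, the residual can increase in one step as soon as $\theta>(1-3\rho)/(1+\rho)$.
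\end{example}

\subsection{Sharpness}

We now show that neither the threshold nor the rate in Theorem~\ref{th:conv} can be improved. In the worst trajectories, each coordinate becomes slightly negative for a single iteration and then returns to positive values. The next lemma constructs the profile of such a coordinate.

\begin{lemma}\label{le:profile}
Assume that $\Psi'(0)\le0$, and define
\[
V:=\frac{H}{\sigma^2-1}\Big(\sigma\frac d{|d|}-\frac u{|u|}\Big),\qquad \Phi:=-H\frac u{|u|},\qquad v_k:=[V]_k .
\]
Then the numbers $v_k$ are real, and:
\begin{enumerate}
\item[(i)] $|V+\Phi|=\sigma|V|>0$;
\item[(ii)] $v_0-v_{-1}=\psi/2$, \ $\int|\Phi|^2=N$ \ and \ $\int|\Phi+\psi|^2=(1-\psi)N$;
\item[(iii)] $v_{-1}<0$, and $v_k>v_{-1}$ for all $k\ne-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the functions involved are bounded and satisfy $h(\bar z)=\overline{h(z)}$, so their coefficients are real.

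(i) We have $V+\Phi=\frac{\sigma H}{\sigma^2-1}\big(\frac d{|d|}-\sigma\frac u{|u|}\big)$. For complex numbers $\zeta,\zeta'$ of modulus one, $|\zeta-\sigma\zeta'|=|\sigma\zeta-\zeta'|>0$.

(ii) Differentiation gives $\partial_\tau H=\sigma|d|-\re(u\bar d)/|u|$. Since $u+\tau d=1$, it follows that $H-\tau\partial_\tau H=\re u/|u|$. Hence, by \eqref{eq:ops} and \eqref{eq:stat},
\[
v_0-v_{-1}=\int V\bar d=\frac{1}{\sigma^2-1}\int H\,\partial_\tau H=\frac{N'}{2(\sigma^2-1)}=\frac\psi2,\qquad \int\Phi=-N+\frac{\tau N'}2 .
\]
Clearly $\int|\Phi|^2=N$. Using \eqref{eq:stat} again,
\[
\int|\Phi+\psi|^2=N-2\psi N+\psi^2[(\sigma^2-1)\tau+1]=(1-\psi)N .
\]

(iii) The case $k=0$ follows from (ii). For the other indices, write
\[
(\sigma^2-1)V=\sigma|u|\frac d{|d|}+V_1,\qquad V_1:=\sigma^2\tau d-u-\sigma\tau\,u\,m_0 .
\]
We treat $V_1$ first. The sequences $[d]$ and $[u]$ are supported on $\{-1,0\}$, with $[d]_{-1}=-\lambda^2$ and $0\le[u]_{-1}=\tau\lambda^2\le[u]_0=1-\tau$. By Lemma~\ref{le:mult}(i),
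\[
-[um_0]=\sum_{j\ge1}a_j(0)\big(\Xi^j[u]-[u]\big).
\]
This sequence is nonnegative outside $\{-1,0\}$, and it is everywhere at most $M(1-\tau)\le\ell$. Since $\ell\le\sqrt2\,\lambda$ and $\sigma>2$, we obtain
\begin{equation}\label{eq:V1}
[V_1]_{-1}\le\sigma\tau(\ell-\sigma\lambda^2)\le0,\qquad [V_1]_k\ge0\quad\text{for }k\ne-1,0 .
\end{equation}

Next, write $(1-t)^{1/2}=\sum_{i\ge0}\alpha_it^i$ and $(1-t)^{-1/2}=\sum_{i\ge0}\eta_it^i$, and set $\eta_i:=0$ for $i<0$. Then $\alpha_0=1$, $\alpha_i<0$ for $i\ge1$, and $\sum_{i\ge1}|\alpha_i|=1$. Also $1=\eta_0>\eta_1>\dots>0$. For $\gamma<1$ we have $d/|d|=-\bar z\,(1-\gamma z)^{1/2}(1-\gamma\bar z)^{-1/2}$, and therefore
\[
\big[d/|d|\big]_{-1-j}=-\lambda B_j,\qquad B_j:=\sum_{i\ge0}\alpha_i\eta_{i+j}\gamma^{2i},\qquad j\in\Z .
\]
By dominated convergence this formula also holds for $\gamma=1$. In that case $-zd/|d|=-\mathrm i\,\mathrm e^{\mathrm i\omega/2}$ for $0<\omega<2\pi$, and direct integration gives $B_j=2/(\pi(2j+1))$.

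The signs of the $\alpha_i$ show that $|B_j|\le1$ for all $j$, and that $B_j\le0$ for $j<0$. They also show that $B_0$, and $B_0-B_j$ for $j\ge1$, are nonincreasing in $\gamma$. Comparing with $\gamma=1$, we get
\begin{equation}\label{eq:B}
B_0\ge\frac2\pi,\qquad B_0-B_j\ge\frac4{3\pi}>\frac13\quad\text{for }j\ne0 .
\end{equation}
Finally, $|u|=U\sum_{i\ge0}\alpha_i(-\kappa\xi)^i$, where $\sum_{i\ge1}|\alpha_i|\kappa^i=1-\sqrt{1-\kappa}<1/6$ by \eqref{eq:kappa}. As $\Xi$ does not increase the supremum norm,
\[
\big[\,|u|\,d/|d|\,\big]_{-1-j}=-\lambda U(B_j+\varepsilon_j),\qquad|\varepsilon_j|\le1/6 .
\]
By \eqref{eq:B}, this number is negative for $j=0$ and is strictly larger for every $j\ne0$. Together with \eqref{eq:V1}, this proves (iii).
\end{proof}

\begin{theorem}\label{th:sharp}
Let $0<\rho<1$, $0<\gamma\le1$ and $\theta>\Theta(\rho,\gamma)$. For every integer $L\ge1$ there exist a dimension $n$, a scalar multiple $A\in\R^{n\times n}$ of an orthogonal matrix with $\|A^{-1}\|\le\rho$, a vector $b\in\R^n$ and a $\theta$-sequence with $x_0\ne x_*$ such that
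\[
\|x_k-x_*\|=\gamma^k\|x_0-x_*\|,\qquad \|F(x_k)\|=\gamma^k\|F(x_0)\|,\qquad k=0,\dots,L .
\]
If $\gamma=1$, the sequence can be chosen periodic and nonconstant.
\end{theorem}

\begin{proof}
If $\Psi'(0)>0$, increase $\sigma$ until $\sigma+1/\sigma=2\int|d|$. This decreases $\rho$ and leaves $\Theta=0$ unchanged. We may therefore assume that $\Psi'(0)\le0$ and use Lemma~\ref{le:profile}.

Let $\chi:=(V+\Phi)/V$, and set $\chi(1):=\sigma$ if $\gamma=1$. Then $|\chi|=\sigma$, $\chi(\bar z)=\overline{\chi(z)}$, and $\chi$ is continuous except possibly at $z=1$.

For an integer $T\ge1$, put $w_k:=v_k$ for $|k|\le T$ and $w_k:=0$ otherwise. By Lemma~\ref{le:profile}, we can choose $0<\varepsilon<1/T$ so that $\mu:=-v_{-1}-\varepsilon$ satisfies
\begin{equation}\label{eq:signs}
\mu>0,\qquad \mu+w_{-1}=-\varepsilon,\qquad \mu+w_0=\frac\psi2-\varepsilon,\qquad \mu+w_k>0\quad\text{for }k\ne-1 .
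\end{equation}

Let $n>2T+L$, and label the coordinates of $\R^n$ by $i=-T,\dots,n-T-1$. Let $\delta_i$ be the coordinate vectors and $S$ the cyclic shift, $S\delta_i=\delta_{i+1}$ with indices modulo $n$. For $z^n=1$ write $\check y(z):=\sum_iy_iz^{-i}$, so that $\|y\|^2=\frac1n\sum_{z^n=1}|\check y(z)|^2$. Let $A$ be the circulant matrix that multiplies $\check y(z)$ by $\chi(z)$. It is real, it commutes with $S$, and $A/\sigma$ is orthogonal. Define
\[
(x_*)_i:=\mu\gamma^i,\qquad b:=Ax_*-x_*,\qquad (x_k)_i:=\gamma^i(\mu+w_{k-i}),\qquad k=0,\dots,L .
\]
The vector $x_*$ is positive, so it solves \eqref{eq:ave}. The error $e_k:=x_k-x_*$ is supported on $k-T\le i\le k+T$. It satisfies $e_k=\gamma^kS^ke_0$ and $\check e_0=\hat w$.

By \eqref{eq:signs}, all coordinates of $x_k$ are positive except $(x_k)_{k+1}=-\varepsilon\gamma^{k+1}$. Also $(x_k)_k=(\psi/2-\varepsilon)\gamma^k$. Therefore
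\begin{align*}
F(x_k)&=\gamma^kS^ky, & y&:=(A-\Id)e_0-2\varepsilon\gamma\,\delta_1, & &0\le k\le L,\\
[A-D(x_{k-1})]x_k-b&=\gamma^kS^ky', & y'&:=(A-\Id)e_0+(\psi-2\varepsilon)\delta_0, & &1\le k\le L .
\end{align*}
This gives the stated identities for the norms. It also shows that \eqref{eq:inexact} holds for all $k<L$ provided that $\gamma\|y'\|\le\theta\|y\|$.

The numbers $\|y\|^2$ and $\|y'\|^2$ are Riemann sums of bounded functions with at most one discontinuity. As $n\to\infty$ with $T$ and $\varepsilon$ fixed, they tend to
\[
\int\big|(\chi-1)\hat w-2\varepsilon\gamma\bar z\big|^2\qquad\text{and}\qquad\int\big|(\chi-1)\hat w+\psi-2\varepsilon\big|^2 .
\]
As $T\to\infty$ we have $\varepsilon\to0$, and $\hat w\to V$ in $L^2$ because $\hat w$ is a partial sum of the Fourier series of $V$. Since $(\chi-1)V=\Phi$, Lemma~\ref{le:profile}(ii) shows that the two integrals tend to $N>0$ and $(1-\psi)N$. Now $\gamma\sqrt{1-\psi}<\theta$. Hence $\gamma\|y'\|\le\theta\|y\|$ if we take first $T$ and then $n$ large enough. Continuing from $x_L$ with exact steps yields a $\theta$-sequence.

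If $\gamma=1$, then $S$ fixes $x_*$ and $b$. In this case we put $x_k:=S^kx_0$ for all $k\ge0$. Every step is a shift of the first one and so satisfies \eqref{eq:inexact}. This sequence is periodic, and $x_1\ne x_0$.
\end{proof}

The two theorems together describe the worst-case behavior of the method.

\begin{corollary}\label{co:main}
Let $\rho,\theta\in(0,1)$. Consider all equations \eqref{eq:ave}, in all dimensions, with $\|A^{-1}\|\le\rho$.
\begin{enumerate}
\item[(i)] All $\theta$-sequences of all these equations converge if and only if $\theta\le\theta_*(\rho)$.
\item[(ii)] If $\theta\le\theta_*(\rho)$ and $\gamma_*=\gamma_*(\rho,\theta)$, then for every $k\ge0$,
\[
\gamma_*^k\le\sup\frac{\|F(x_k)\|}{\|F(x_0)\|}\le\frac{(1+\rho)\gamma_*}{(1-\rho)\theta}\,\gamma_*^k ,
\]
where the supremum is over all these equations and all their $\theta$-sequences with $x_0\neq x_*$.
\end{enumerate}
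\end{corollary}

\begin{proof}
Theorem~\ref{th:conv} gives sufficiency in (i) and the upper bound in (ii). Theorem~\ref{th:sharp} with $\gamma=1$ gives necessity. If $\gamma<\gamma_*$, then $\theta>\Theta(\rho,\gamma)$ by Lemma~\ref{le:tau}(iii), so the supremum is at least $\gamma^k$ by Theorem~\ref{th:sharp}. Let $\gamma\uparrow\gamma_*$.
\end{proof}

\begin{remark}
We compare these results with Theorem~2 of \cite{BFP}. Proposition~\ref{pr:Q} and Corollary~\ref{co:main} imply that $\theta_*(\rho)\ge(1-3\rho)/(1+\rho)$ and $\gamma_*(\rho,\theta)\le q(\rho,\theta)$. Let $\rho=\|A^{-1}\|<1/3$ and $0<\theta\le\theta_*(\rho)$. Since $\rho\|A\|=\cond(A)\ge1$, we obtain
\[
\theta_*(\rho)>\frac{1-3\rho}{\rho(\|A\|+3)},\qquad \gamma_*(\rho,\theta)<\frac{\rho}{1-\rho}\big[\theta(\|A\|+3)+2\big].
\]
The right-hand sides are the tolerance and the convergence factor of \cite{BFP}, so both are strictly improved for every such matrix. The estimate of \cite{BFP} is $Q$-linear in the error, whereas \eqref{eq:rate} is $R$-linear. By Example~\ref{ex:Q}, a decrease of the residual at every step cannot be guaranteed in the full range of Theorem~\ref{th:conv}.
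\end{remark}

\section{Computing the Tolerance}\label{sec:comp}

For $\gamma=1$ the integral in \eqref{eq:N} is elementary. Let $0<\tau<1/2$ and $s:=2\sqrt{\tau(1-\tau)}$. For $0\le\omega\le2\pi$ we have $|d|=2\sin(\omega/2)$ and $|u|^2=1-s^2\sin^2(\omega/2)$. The substitution $t=\cos(\omega/2)$ gives
\[
J(\tau)=\frac4\pi\int_0^1\sqrt{1-s^2+s^2t^2}\,dt=\frac2\pi\Big(1+\frac{1-s^2}{s}\artanh s\Big).
\]
Definition~\ref{def:Theta} and Lemma~\ref{le:tau} then yield
\begin{equation}\label{eq:closed}
\theta_*(\rho)^2=\sup_{0<\tau<1/2}\ \frac{\tau\big[(1+\rho^2)(1-2\tau)-2\rho J(\tau)\big]}{\rho^2+(1-\rho^2)\tau}.
\end{equation}
The quotient equals $1-\Psi(\tau)$, so it is concave in $\tau$. Any $\tau$ at which it is positive provides an admissible tolerance. For $\rho=1/3$, the choice $\tau=0.085$ gives $J(\tau)<1.132$ and hence $\theta_*(1/3)>0.27$.

The maximization can be avoided at a small cost. Using $J\le4/\pi$ and $\tau=\rho\theta/\sqrt{2(1+\rho^2)}$ in \eqref{eq:closed}, we see that $\theta\in(0,1)$ is admissible whenever
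\[
(1-\rho^2)\,\theta^2+2\rho\sqrt{2(1+\rho^2)}\;\theta\le1+\rho^2-\frac{8\rho}\pi .
\]

Table~\ref{tab} lists rounded values of \eqref{eq:closed} next to those of the bound in \eqref{eq:old}. These are evaluations of the two formulas; we report no experiments with the method.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|cccccc|}\hline
$\rho=\|A^{-1}\|$ & $0.1$ & $0.2$ & $0.3$ & $1/3$ & $0.4$ & $0.45$\\ \hline
$\theta_*(\rho)$, any $\cond(A)$ & $0.75$ & $0.54$ & $0.34$ & $0.28$ & $0.15$ & $0.06$\\
\eqref{eq:old} with $\cond(A)=1$ & $0.54$ & $0.25$ & $0.05$ & -- & -- & --\\
\eqref{eq:old} with $\cond(A)=10^5$ & $7\cdot10^{-6}$ & $4\cdot10^{-6}$ & $1\cdot10^{-6}$ & -- & -- & --\\ \hline
\end{tabular}
\caption{The sharp tolerance and the tolerance of \cite{BFP}. A dash means that \eqref{eq:old} does not apply.}
\label{tab}
\end{table}

In the tests of \cite{BFP} with condition numbers of order $10^5$, the rule \eqref{eq:old} led to an average tolerance of $2.85\times10^{-6}$. The authors identify this as a cause of the extra running time of the inexact method. By Theorem~\ref{th:conv}, the tolerance $\theta=1/4$ already guarantees convergence on all those problems in exact arithmetic.

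\section{Final Remarks}\label{sec:final}

Under a bound $\|A^{-1}\|_2\le\rho$, the single function $\Theta(\rho,\gamma)$ gives both the positive tolerances for which the inexact semi-smooth Newton method converges globally and its worst-case rate. The condition number plays no role, and the worst case is already approached by matrices of condition number one.

Two limitations should be noted. First, sharpness refers to the class of all dimensions. Our examples use large $n$, and we have not determined the threshold or the rate for a fixed $n$. Second, Lemma~\ref{le:key} relies on the Euclidean norm. The proof of Proposition~\ref{pr:Q} works in every $p$-norm, so the dependence on $\|A\|$ can be removed there as well, but we do not know the sharp tolerance for $p\ne2$. It would also be useful to measure how much inner work the larger tolerances save in practice.

\begin{thebibliography}{99}
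\small

\bibitem{BFP} J.Y. Bello Cruz, O.P. Ferreira and L.F. Prudente, On the global convergence of the inexact semi-smooth Newton method for absolute value equation, \emph{Comput. Optim. Appl.} 65 (2016), 93--108.

\bibitem{BLR} R. Boczar, L. Lessard and B. Recht, Exponential convergence bounds using integral quadratic constraints, arXiv:1503.07222.

\bibitem{CYH} C. Chen, D. Yu and D. Han, Exact and inexact Douglas--Rachford splitting methods for solving large-scale sparse absolute value equations, \emph{IMA J. Numer. Anal.} 43 (2023), 1036--1060.

\bibitem{DES} R.S. Dembo, S.C. Eisenstat and T. Steihaug, Inexact Newton methods, \emph{SIAM J. Numer. Anal.} 19 (1982), 400--408.

\bibitem{Ebi} Y. Ebihara, H. Waki, V. Magron, N.H.A. Mai, D. Peaucelle and S. Tarbouriech, Stability analysis of recurrent neural networks by IQC with copositive multipliers, arXiv:2202.04592.

\bibitem{GBRS} A. Griewank, J.-U. Bernt, M. Radons and T. Streubel, Solving piecewise linear equations in abs-normal form, \emph{Linear Algebra Appl.} 471 (2015), 500--530.

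\bibitem{Guo} C.-H. Guo, Comments on finite termination of the generalized Newton method for absolute value equations, arXiv:2401.12407.

\bibitem{Survey} M. Hlad\'ik, H. Moosaei, F. Hashemi, S. Ketabchi and P.M. Pardalos, An overview of absolute value equations: from theory to solution methods and challenges, arXiv:2404.06319.

\bibitem{KS} A. Kharitenko and C.W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, arXiv:2210.14992.

\bibitem{Man} O.L. Mangasarian, A generalized Newton method for absolute value equations, \emph{Optim. Lett.} 3 (2009), 101--108.

\bibitem{MM} O.L. Mangasarian and R.R. Meyer, Absolute value equations, \emph{Linear Algebra Appl.} 419 (2006), 359--367.

\bibitem{RR} M. Radons and S.M. Rump, Convergence results for some piecewise linear solvers, arXiv:2012.02520.

\bibitem{Tang} J. Tang, Inexact Newton-type method for solving large-scale absolute value equation $Ax-|x|=b$, \emph{Appl. Math.} 69 (2024), 49--66.

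\bibitem{YCH} D. Yu, C. Chen and D. Han, An inexact framework of the Newton-based matrix splitting iterative method for the generalized absolute value equation, arXiv:2103.10129.

\bibitem{ZF} G. Zames and P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968), 89--108.

\bibitem{ZSC} J. Zhang, P. Seiler and J. Carrasco, Noncausal FIR Zames--Falb multiplier search for exponential convergence rate, arXiv:1902.09473.

\end{thebibliography}

\end{document}
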